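# Form the Jacobians or Sweep Sequentially: A Tight Lower Bound for Matrix-Free MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*— First-order solvers for Model Predictive Control (MPC) access the dynamics through products of the stage Jacobians, or their transposes, with vectors. We study all randomized algorithms of this kind, allowing them to request many products in each parallel round.**

**Consider time-varying linear-quadratic problems with horizon $N\ge2$, $n_u$ inputs, $n_x\le Nn_u$ states, and condensed Hessian between $I$ and $\kappa I$, where $\kappa\ge9$. We prove that a relative root-mean-square error $\varepsilon\le10^{-6}$ requires, in the worst case, either $\Omega(Nn_x)$ products or $\Omega(N\sqrt\kappa\log(1/\varepsilon))$ sequential rounds. Both alternatives are attained: the first by forming the Jacobians, the second by accelerated forward and adjoint sweeps.**

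**The same lower bound, with $m$ in place of $n_x$, holds for a single projection onto $m\le n_x$ linearized terminal constraints with squared slacks.**

## I. Introduction

MPC solvers use the derivatives of the dynamics in two ways. Riccati-based interior-point methods form the stage Jacobians and factorize, at a cost per stage that is cubic in the dimensions [2]. Once the Jacobians are available, the factorization can be parallelized over the horizon [3], [4]. First-order methods only multiply Jacobians by vectors. The constraint linearization method of Torrisi et al. [1] obtains its gradient from one forward and one adjoint sweep. Only one of its constraints involves the state, so its projection has a closed form. An iteration then costs $O(N)$ products, or $O(N(n_x^2+n_xn_u))$ operations. However, the sweeps are sequential, and hundreds of iterations may be needed [1, Sec. IV].

One could try to improve on this by visiting only some stages, by working on many stages at once, or by preconditioning with partially formed Jacobians. One could also try to keep the projection cheap when there are many state constraints.

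In this work, we show that these attempts fail in the worst case. Until an algorithm has spent a constant fraction of the products needed to form *all* the Jacobians, it needs as many sequential rounds, up to a constant, as the Chebyshev iteration driven by the sweeps of [1]. This determines the optimal number of rounds for every number of parallel processors.

The closest earlier results concern a single matrix. The bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ is classical for deterministic algorithms [5]. For randomized algorithms, Braverman et al. [6] obtained $\sqrt\kappa$ up to logarithms. Dereziński, Epperly and Meyer [8], building on [7], obtained the full bound in polynomially large dimension. Shamir [9] did so in dimension quadratic in the number of products. See [10], [11] for further work in this model, and [12] for a bound on rounds in matrix recovery. We claim no novelty for counting products with one matrix. To our knowledge, the new points are the factor $N$ and a bound on *rounds* that survives a budget proportional to the full dimension. A factor resembling $N$ appears in distributed optimization [13], but it comes from restricted communication and a span assumption. Our algorithms have neither restriction.

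The hard instance is a linear analogue of pointer chasing [14], in which a signal circulates many times through a loop of random unitary matrices. The difficulty is that an algorithm can explore long stretches of the loop in advance, so parts of the signal may cross many stages in one round. We control this by proving that the unknown part of the solution has small variance in every unexplored direction (Lemma 4).

## II. The lower bound

We first consider the linear system
$$(I-\Gamma\Phi)v=b,\qquad \Phi:=U_L\cdots U_1, \tag{1}$$
where $U_1,\dots,U_L$ are independent Haar-distributed $n\times n$ unitary matrices. The unit vector $b\in\mathbb C^n$ and the number $\Gamma\in[1/2,1)$ are known.

A *product* returns $U_ja$ or $U_j^*a$ for a chosen pair $(j,a)$. A *round* is a list of products, chosen as a measurable function of earlier answers and a random seed. A $(T,W)$*-algorithm* uses at most $T$ rounds and $W$ products on every run. All other computation is free and exact.

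*Assumption 1:* With $\beta:=1-\Gamma^2$, it holds that $n\beta\ge10^6$.

This assumption is in force throughout the section. Let $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_{L-1}$, with $\mathcal H_j=\mathbb C^n$ and indices modulo $L$. Let $U$ be the unitary operator on $\mathcal H$ that maps $\mathcal H_{j-1}$ to $\mathcal H_j$ by $U_j$. Define
$$\gamma:=\Gamma^{1/L},\qquad \mathcal R:=(I-\gamma U)^{-1},\qquad z:=\mathcal Rb.$$
The components of $z$ are
$$z_j=\gamma^jU_j\cdots U_1v,\qquad 0\le j<L. \tag{2}$$
We also set
$$\ell:=\frac{\gamma^2}{1-\gamma^2},\qquad A:=\frac{432}{n\beta}\le10^{-3},$$
and note that $\gamma\ge1/2$ and
$$\ell\beta=\sum_{j=1}^L\gamma^{2j}\ge L/4. \tag{3}$$

### A. Random unitary matrices

We use two available results.

*Proposition 1 ([17], [18]):* Let $V$ be a Haar unitary matrix of size $m$.

(i) $\mathbb E|\operatorname{tr}V^k|^2=\min\{k,m\}$ for $k\ge1$.

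(ii) If the complex numbers $c_k$ decay geometrically, then
$$\mathbb E\exp\Big(2\operatorname{Re}\sum_{k\ge1}c_k\operatorname{tr}V^k\Big)\le\exp\Big(\sum_{k\ge1}k|c_k|^2\Big).\qquad\square$$

Part (ii) is the monotone form of the strong Szegő theorem: the left side is a Toeplitz determinant that increases with $m$ to the right side.

*Lemma 2:* Let $V$ be a Haar unitary matrix of size $m\ge2$. For fixed vectors $a,s$ and a fixed matrix $S$ with $\|S\|\le\Gamma$,
$$\mathbb E\,|a^*V(I-SV)^{-1}s|^2\le\frac{2\|a\|^2\|s\|^2}{m\beta}.\qquad\square$$

*Proof:* Take a singular value decomposition $S=\Gamma V_1\operatorname{diag}(\sigma)V_2$. The expectation is continuous in $\sigma$ on the closed unit polydisc, and subharmonic in each $\sigma_i$. By the maximum principle, it suffices to treat $S=\Gamma V_0$ with $V_0$ unitary. In that case
$$V(I-SV)^{-1}=V_0^*\sum_{k\ge1}\Gamma^{k-1}(V_0V)^k.$$
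The matrix $V_0V$ is Haar. Its law is invariant under multiplication by a phase, so different powers contribute orthogonal terms. It remains to prove $\mathbb E|a^*V^ks|^2\le2\|a\|^2\|s\|^2/m$.

By Schur's lemma, the map $X\mapsto\mathbb E\,V^kXV^{-k}$ equals $c_1X+c_2\operatorname{tr}(X)I$. Taking $X=I$ gives $c_1+mc_2=1$. Taking the trace of the map gives $m^2c_1+mc_2=\min\{k,m\}$, by Proposition 1(i). Hence $0\le c_1,c_2\le1/m$. The claim follows with $X=ss^*$. ■

### B. The conditional mean

Fix the random seed, and let $\mathcal F$ denote the answers received so far. Let $\mathcal K_j\subseteq\mathcal H_{j-1}$ be spanned by the arguments of the forward products at stage $j$ and the answers to its adjoint products. Thus $U_j$ is known on $\mathcal K_j$.

Let $\Pi_j$ project onto $\mathcal H_{j-1}\ominus\mathcal K_j$, and let $\Pi_j'$ project onto $\mathcal H_j\ominus U_j\mathcal K_j$. Put
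$$\mathcal K:=\bigoplus_j\mathcal K_j,\quad \Pi:=\sum_j\Pi_j,\quad \Pi':=\sum_j\Pi_j',\quad C:=U(I-\Pi).$$
Then $C$ is known, and $U=C+D$ with $D=\sum_jD_j$ and $D_j:=U\Pi_j$.

Given $\mathcal F$, the $D_j$ are independent Haar isometries from $\operatorname{ran}\Pi_j$ onto $\operatorname{ran}\Pi_j'$. Indeed, a Haar isometry conditioned on one image or preimage is Haar between the orthogonal complements, and the claim follows by induction on the products. This is the usual hidden Haar argument; compare [8, Thm. 3.1].

Define
$$\mathcal G:=(I-\gamma C)^{-1},\qquad M(s):=2\operatorname{Re}s^*\mathcal Gs-\|s\|^2.$$
Since $\mathcal G\Pi=\Pi$ and $\mathcal G^*\Pi'=\Pi'$,
$$M(s)=\|s\|^2\quad\text{if } s\in\operatorname{ran}\Pi\text{ or }s\in\operatorname{ran}\Pi'. \tag{4}$$
The averaging in part (i) below is familiar from random scattering theory [15].

*Lemma 3:* The following hold for every $s\in\mathcal H$.

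(i) $\mathbb E[\mathcal R\mid\mathcal F]=\mathcal G$. In particular, $\mathcal G$ and $M(s)$ are martingales as information is revealed.

(ii) We have
$$\begin{aligned}M(s)&=(1-\gamma^2)\|\mathcal Gs\|^2+\gamma^2\|\Pi\mathcal Gs\|^2\\&=(1-\gamma^2)\|\mathcal G^*s\|^2+\gamma^2\|\Pi'\mathcal G^*s\|^2.\end{aligned}$$

(iii) With $r:=\Pi\mathcal Gs$, we have $(\mathcal R-\mathcal G)s=(\mathcal R-\mathcal G)r$ and
$$\mathbb E\big[\|(\mathcal R-\mathcal G)s\|^2\mid\mathcal F\big]=\ell\|r\|^2.$$

(iv) Revealing all of $U_j$ changes $\mathcal G$ by
$$\gamma\,\mathcal G\Pi_j'\,D_j(I-SD_j)^{-1}\,\Pi_j\mathcal G, \tag{5}$$
where $S:=\gamma\Pi_j\mathcal G\Pi_j'$ satisfies $\|S\|\le\Gamma$. □

*Proof:* (i) For $|\zeta|\le1$ we have $\|C+\zeta D\|\le1$, so $(I-\gamma C-\gamma\zeta D)^{-1}$ is holomorphic on the closed disc. The matrices $D$ and $e^{i\theta}D$ have the same conditional law. Averaging over $\theta$ gives the value at $\zeta=0$.

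(ii) The vector $w=\mathcal Gs$ satisfies $w-s=\gamma Cw$. Take squared norms and use $\|Cw\|^2=\|w\|^2-\|\Pi w\|^2$. The second identity follows in the same way from $C^*$.

(iii) The resolvent identity gives $(\mathcal R-\mathcal G)s=\gamma\mathcal RDr$. Since $\mathcal Gr=r$, this also equals $(\mathcal R-\mathcal G)r$. Part (ii) with full information reads
$$(1-\gamma^2)\|\mathcal Rs\|^2=2\operatorname{Re}s^*\mathcal Rs-\|s\|^2.$$
The required variance is therefore $M(s)/(1-\gamma^2)-\|\mathcal Gs\|^2=\ell\|r\|^2$.

(iv) Consider $S(\zeta):=\zeta\Pi_j(I-\zeta C)^{-1}\Pi_j'$ for $|\zeta|<1$. The identities (ii) and (4) remain valid with $\gamma$ replaced by $|\zeta|$ and $C$ multiplied by a phase. They give $\|S(\zeta)\|\le1$. Moreover, $\Pi_jC^k\Pi_j'=0$ for $k<L-1$, so $S(\zeta)$ vanishes to order at least $L$ at zero. The Schwarz lemma gives $\|S(\gamma)\|\le\gamma^L$.

The new mean satisfies $\mathcal G^+=\mathcal G+\gamma\mathcal GD_j\mathcal G^+$. Multiplying by $\Pi_j$ and solving for $\Pi_j\mathcal G^+$ yields (5). ■

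### C. The variance in one direction

We call the information $\mathcal F$ *regular* if each $\mathcal K_j$ has dimension either at most $n/3$ or equal to $n$. For a complex random variable, $\operatorname{Var}X:=\mathbb E|X-\mathbb EX|^2$.

Applying Lemma 2 to each stage and summing would lose a factor $L$. The next lemma avoids this loss.

*Lemma 4:* If $\mathcal F$ is regular, then for all $a,s\in\mathcal H$,
$$\operatorname{Var}(a^*\mathcal Rs\mid\mathcal F)\le A\,M(a)\,\|\Pi\mathcal Gs\|^2, \tag{6}$$
$$(1-\gamma^2)^2\,\mathbb E\big[\|\mathcal Rs\|^4\mid\mathcal F\big]\le2M(s)^2. \tag{7}$$
□

*Proof:* All expectations are conditional on $\mathcal F$. If every stage is fully known, both claims are immediate. Otherwise, relabel the stages cyclically so that $\dim\mathcal K_L\le n/3$.

Reveal the matrices in the order $U_{L-1},U_{L-2},\dots,U_1,U_L$, and let $j(i)$ be the stage revealed at step $i$. Write $\mathbb E_i$, $\mathcal G_i$ and $M_i$ for the quantities after step $i$, so that $\mathcal G_0=\mathcal G$ and $\mathcal G_L=\mathcal R$. The projectors $\Pi_j,\Pi_j'$ refer to $\mathcal F$. They remain the current ones until stage $j$ is revealed. Set
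$$f_i:=\|\Pi_{j(i)}\mathcal G_{i-1}s\|^2,\qquad \Lambda:=\sum_{i=1}^Lf_i.$$
Note that $f_i$ is known before step $i$.

*Step 1.* Every nonzero $D_j$ has rank at least $2n/3$. By (5), Lemma 2 and Lemma 3(ii),
$$\mathbb E_{i-1}|a^*(\mathcal G_i-\mathcal G_{i-1})s|^2\le\frac3{n\beta}M_{i-1}(a)f_i.$$
Martingale increments are orthogonal, and $M_{i-1}(a)=\mathbb E_{i-1}M_L(a)$. Hence
$$\operatorname{Var}(a^*\mathcal Rs)\le\frac3{n\beta}\,\mathbb E[M_L(a)\Lambda]. \tag{8}$$

*Step 2.* We show that each $f_i$ leaves a fixed fraction of its size at stage $L$. Let $i<L$ and $j=j(i)$, and suppose that $D_j$ has rank $m>0$. By (5), the $i$th increment of the martingale $\Pi_L\mathcal G_is$ is
$$S'D_j(I-SD_j)^{-1}\Pi_j\mathcal G_{i-1}s,\qquad S':=\gamma\Pi_L\mathcal G_{i-1}\Pi_j'.$$
Terms of different degree in $D_j$ are orthogonal by phase invariance. The conditional second moment of the increment is thus at least that of its linear term, which is $\|S'\|_{\mathrm F}^2f_i/m$.

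The stages $j+1,\dots,L-1$ are already fully known. Consider the vectors $y\in\operatorname{ran}\Pi_j'$ with $U_{L-1}\cdots U_{j+1}y\perp\mathcal K_L$. They form a subspace of dimension at least $m-n/3\ge m/2$. For such a vector, the Neumann series for $\mathcal G_{i-1}y$ stops on reaching $\mathcal H_{L-1}$. Therefore
$$\|S'y\|=\gamma^{L-j}\|y\|\ge\|y\|/2.$$
It follows that $\|S'\|_{\mathrm F}^2\ge m/8$, so the increment has conditional second moment at least $f_i/8$. This also holds if $m=0$, since then $f_i=0$.

After step $L-1$, the squared norm of this martingale is $f_L$. Lemma 3(ii) gives $f_L\le4M_{L-1}(s)$. Consequently, for $1\le i\le L$,
$$\mathbb E_{i-1}\sum_{k=i}^Lf_k\le9\,\mathbb E_{i-1}f_L\le36\,M_{i-1}(s). \tag{9}$$

*Step 3.* We use an argument of Garsia [16]. By (9),
$$\mathbb E\Lambda^2\le2\,\mathbb E\sum_if_i\sum_{k\ge i}f_k\le72\,\mathbb E[M_L(s)\Lambda].$$
All these variables are bounded, so $\|\Lambda\|_{L^2}\le72\|M_L(s)\|_{L^2}$. Substituting in (8) gives
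$$\operatorname{Var}(a^*\mathcal Rs)\le\frac A2\|M_L(a)\|_{L^2}\|M_L(s)\|_{L^2}. \tag{10}$$
Now take $a=s$. Then
$$\mathbb EM_L(s)^2\le M(s)^2+4\operatorname{Var}(s^*\mathcal Rs)\le M(s)^2+2A\,\mathbb EM_L(s)^2.$$
Since $A\le1/4$, we obtain $\mathbb EM_L(s)^2\le2M(s)^2$, which is (7).

Thus (10) gives $\operatorname{Var}(a^*\mathcal Rs)\le AM(a)M(s)$. By Lemma 3(iii), replacing $s$ with $\Pi\mathcal Gs$ leaves the variance unchanged. Equation (4) then gives (6). ■

### D. Progress per round

We measure the unexplored part of the solution by
$$\psi:=\mathbb E\big[\|\Pi z\|^2\mid\mathcal F\big].$$
We also write $q:=\dim\mathcal K$ and $Z:=2\operatorname{Re}\operatorname{tr}(\mathcal G-I)$.

*Lemma 5:* Let $\mathcal F$ be regular, with $q\le\ell/(16A)$ and $Z\le\ell/(4A)$. Suppose that the next round contains only forward products or only adjoint products. Then the increase $\Delta$ of $q$ is determined by $\mathcal F$, and the next value $\psi^+$ satisfies
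$$\mathbb E[\psi^+\mid\mathcal F]\ge\frac{1-8A\Delta/\ell}{1+2/\ell}\,\psi.\qquad\square$$

*Proof:* Let $r:=\Pi\mathcal Gb$. Since $(\mathcal G-I)\Pi=0$, the sum of $M(a)$ over an orthonormal basis of $\mathcal K$ is $q+Z$. The total conditional variance of $z$ is $\ell\|r\|^2$. By (6), at most $A(q+Z)\|r\|^2$ of it lies in $\mathcal K$. The conditional mean of $\Pi z$ is $r$, so
$$\psi\ge\big(1+\ell-A(q+Z)\big)\|r\|^2\ge(1+\ell/2)\|r\|^2. \tag{11}$$

A forward round adds to $\mathcal K$ a known subspace of $\operatorname{ran}\Pi$, with orthonormal basis $a_1,\dots,a_\Delta$. It reduces $\|\Pi z\|^2$ by $\sum_k|a_k^*z|^2$. By (4) and (6), the conditional expectation of this loss is at most $(1+A\Delta)\|r\|^2$.

An adjoint round adds $U^*a_1,\dots,U^*a_\Delta$, for known orthonormal vectors $a_k\in\operatorname{ran}\Pi'$. The loss is $\sum_k|a_k^*Uz|^2$. Here $Uz=(z-b)/\gamma$ has conditional mean $C\mathcal Gb$, which is orthogonal to every $a_k$. By (4) and (6), the expected loss is at most $\gamma^{-2}A\Delta\|r\|^2$.

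In both cases,
$$\mathbb E[\psi^+\mid\mathcal F]\ge\psi-(1+4A\Delta)\|r\|^2.$$
Combining this with (11) proves the claim. ■

*Theorem 6:* Under Assumption 1, if $W\le10^{-5}nL$, then the output $\hat v$ of every $(T,W)$-algorithm for (1) satisfies
$$\mathbb E\|\hat v-v\|^2\ge\tfrac14\exp\!\big(-16\beta(T/L+1)\big)\,\mathbb E\|v\|^2.\qquad\square$$

*Proof:* It suffices to prove the bound for each fixed seed. By dropping empty rounds, we may assume $T\le W$. We make three changes to the algorithm.

1. Append $L$ rounds that propagate $\hat v$ through $U_1,\dots,U_L$.
2. Split each round into a forward round and an adjoint round.
3. Whenever a round would raise $\dim\mathcal K_j$ above $n/3$, query a whole basis at stage $j$ in that round.

The information is now regular after every round. With padding by empty rounds, there are exactly $T':=2(T+L)$ rounds. The third change at most triples the number of known dimensions charged to each stage. By Assumption 1 and (3), both $T'$ and the final value of $q$ are at most
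$$3(W+L)\le3.3\cdot10^{-5}nL\le\frac{nL}{27648}\le\frac{\ell}{16A}. \tag{12}$$

Use the subscript $t$ for values after round $t$. The final space $\mathcal K$ contains the vector $\hat z$ obtained by putting $\hat v$ in (2). Hence $\|\Pi_{T'}z\|\le\|z-\hat z\|$, and (2) gives
$$\frac{\mathbb E\|\hat v-v\|^2}{\mathbb E\|v\|^2}=\frac{\mathbb E\|\hat z-z\|^2}{\mathbb E\|z\|^2}\ge\frac{\mathbb E\psi_{T'}}{\psi_0}. \tag{13}$$

Let $\tau$ be the first $t$ with $Z_t>\ell/(4A)$, or infinity if there is none. By Lemma 3(i), $Z_t$ is the conditional expectation of
$$2\operatorname{Re}\operatorname{tr}(\mathcal R-I)=2L\operatorname{Re}\sum_{k\ge1}\Gamma^k\operatorname{tr}\Phi^k.$$
The matrix $\Phi$ is Haar. Proposition 1(ii) and Jensen's inequality give $\mathbb Ee^{\lambda Z_t}\le\exp(\lambda^2L^2/\beta^2)$. Doob's maximal inequality, optimized over $\lambda>0$, and (3) yield
$$\mathbb P(\tau\le T')\le\exp\Big(-\frac{\ell^2\beta^2}{64A^2L^2}\Big)\le\exp\Big(-\frac1{1024A^2}\Big). \tag{14}$$

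Define
$$Y_t:=\frac{(1+2/\ell)^t}{1-8Aq_t/\ell}\,\psi_t.$$
The denominator is at least $1/2$ by (12). Lemma 5 and the inequality $(1-x)(1-y)\ge1-x-y$, for $x,y\ge0$, show that $Y_{t\wedge\tau}$ is a submartingale. Therefore
$$\tfrac12e^{-2T'/\ell}\psi_0\le\mathbb E\psi_{T'\wedge\tau}\le\mathbb E\psi_{T'}+\mathbb E\big[\|z\|^2\mathbf 1_{\{\tau\le T'\}}\big].$$
Applying (7) before any product gives $\mathbb E\|z\|^4\le2\psi_0^2$. By the Cauchy–Schwarz inequality and (14), the last term is at most
$$\sqrt2\,\psi_0\exp\big(-1/(2048A^2)\big).$$
Finally, $A\le10^{-3}$ and (12) imply
$$\frac1{2048A^2}\ge\frac1{8A}+2\ge\frac{2T'}\ell+2.$$
Since $\sqrt2e^{-2}<1/4$, we obtain $\mathbb E\psi_{T'}\ge\frac14e^{-2T'/\ell}\psi_0$. By (3), $2T'/\ell\le16\beta(T/L+1)$. The theorem follows from (13). ■

## III. Practical implications

### A. Model Predictive Control problems

Consider the problem
$$\begin{aligned}\min_{\mathbf u}\ \ &\tfrac12\sum_{k=0}^{N-1}\big(\|x_k-\bar x_k\|_Q^2+\|u_k-\bar u_k\|_R^2\big)+\tfrac12\|x_N-\bar x_N\|_P^2\\ \text{s.t. }\ &x_{k+1}=F_kx_k+G_ku_k.\end{aligned} \tag{15}$$
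Let $J(\mathbf u)$ be the cost after eliminating the states. The class $\mathcal P_\kappa$ consists of the instances with $I\preceq\nabla^2J\preceq\kappa I$.

The initial state, weights and references are known. The dynamics are accessed through the stage products
$$(x,u)\mapsto F_kx+G_ku,\qquad \lambda\mapsto(F_k^\top\lambda,\,G_k^\top\lambda).$$
An algorithm is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\|\hat{\mathbf u}-\mathbf u^\star\|^2\le\varepsilon^2\|\mathbf u^\star\|^2$ on every instance, where $\mathbf u^\star$ is the minimizer.

*Theorem 7:* There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $1\le n_x\le Nn_u$, $\kappa\ge9$ and $0<\varepsilon\le10^{-6}$. Every $\varepsilon$-accurate $(T,W)$-algorithm for $\mathcal P_\kappa$ satisfies
$$W\ge c\,Nn_x\qquad\text{or}\qquad T\ge c\,N\sqrt\kappa\,\log(1/\varepsilon). \tag{16}$$
This holds even for the instances in which $x_0=0$, every $F_k$ is orthogonal, and
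$$J(\mathbf u)=\tfrac12\|\mathbf u-\bar{\mathbf u}\|^2+\tfrac12\|Hx_N-e\|^2, \tag{17}$$
with known $H\in\mathbb R^{n_x\times n_x}$ and $e\in\operatorname{ran}H$. □

*Proof:* First suppose $n_x\ge8\cdot10^6$. Put $n:=\lfloor n_x/4\rfloor$, $L:=\lfloor N/2\rfloor$, and
$$\beta:=\max\Big\{\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2},\frac{10^6}n\Big\},\qquad\Gamma:=\sqrt{1-\beta}.$$
Then Assumption 1 holds, $\beta\le3/4$, and $1/2\le\Gamma\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Identify $4n$ state coordinates with a pair $(\xi,\eta)\in\mathbb C^n\times\mathbb C^n$. The other coordinates have identity dynamics and no input. Identify the first $2n$ entries of $\mathbf u$ with a vector $w\in\mathbb C^n$. These entries belong to the first $N-L$ stages, because $2n\le Nn_u/2$.

In those stages, let $F_k=I$, and let $G_k$ add each entry of $w$ to the corresponding real coordinate of both $\xi$ and $\eta$. The other inputs have no effect. In the last $L$ stages, let $G_k=0$, and apply $(\xi,\eta)\mapsto(U_j\xi,\eta)$ for $j=1,\dots,L$. Then $(\xi_N,\eta_N)=(\Phi w,w)$. Each stage product can be simulated with at most one product of Section II.

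Writing $\mathbf u'$ for the remaining inputs, choose
$$J=\tfrac12\Big\|w-\frac b{1-\Gamma}\Big\|^2+\tfrac12\|\mathbf u'\|^2+\frac{\Gamma}{2(1-\Gamma)^2}\|\eta_N-\xi_N-b\|^2.$$
This has the form (17). Since $\Phi$ is unitary, expanding the squares gives
$$J=\frac{\|(I-\Gamma\Phi)w-b\|^2+\Gamma}{2(1-\Gamma)^2}+\tfrac12\|\mathbf u'\|^2.$$
Thus $\mathbf u^\star=(v,0)$, where $v$ solves (1). The eigenvalues of $\nabla^2J$ lie between $1$ and $(1+\Gamma)^2/(1-\Gamma)^2\le\kappa$, for every choice of the $U_j$.

If $W>10^{-5}nL$, the first alternative in (16) holds. Otherwise, average the accuracy guarantee over the $U_j$, and apply Theorem 6 with $\min\{T,W\}$ rounds. We obtain
$$\frac{16\beta}{L}\min\{T,W\}\ge2\log(1/\varepsilon)-\log4-12\ge\log(1/\varepsilon).$$
Hence
$$\min\{T,W\}\ge\frac L{16}\log(1/\varepsilon)\,\min\Big\{\frac{\sqrt\kappa}4,\frac n{10^6}\Big\}.$$
Since $L\ge N/3$ and $n\ge n_x/5$, this implies (16).

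Now suppose $n_x<8\cdot10^6$. Let only the first entry of $u_0$ act, on the first state coordinate. Take $F_0=I$ and $F_k=\sigma_kI$ for $1\le k<N$, with independent random signs $\sigma_k$. Let $J=\frac12\|\mathbf u\|^2+\frac12((x_N)_1-1)^2$. Its Hessian lies between $I$ and $2I$, and the only nonzero entry of $\mathbf u^\star$ is $\frac12\prod_k\sigma_k$.

If $W<N-1$, some sign is never queried, so the mean-square error is at least $\|\mathbf u^\star\|^2$. Hence $W\ge N/2$, which gives the first alternative for small enough $c$. ■

*Remark:* The lower bound also applies to the nonlinear class in [1, (20)], which has time-invariant dynamics, input bounds and a terminal constraint. The constraints can be made inactive on all the instances above. Time dependence is removed with one extra clock state $\theta$, started at zero:
$$f(x,\theta,u):=\Big(\sum_k\chi(\theta-k)(F_kx+G_ku),\ \theta+1\Big).$$
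Here $\chi$ is smooth, supported in $(-1/2,1/2)$, and satisfies $\chi(0)=1$. A value of $f$, or a forward or adjoint derivative product at any point, can be simulated with one stage product. □

### B. Inequality constraints via slack variables

In [1], the constraints $g(\mathbf u)\le0$ are replaced by $h(\mathbf u,y):=g(\mathbf u)+\frac12\operatorname{diag}(y)y=0$. For an objective $J_0$ and a gradient step size $\alpha$, the step $(d_{\mathrm u},d_{\mathrm y})$ solves
$$\begin{aligned}\min\ \ &\tfrac12\|d_{\mathrm u}+\alpha\nabla J_0\|^2+\tfrac12\|d_{\mathrm y}\|^2\\ \text{s.t. }\ &h+\nabla g^\top d_{\mathrm u}+\operatorname{diag}(y)d_{\mathrm y}=0.\end{aligned} \tag{18}$$
With input bounds and one state constraint, the matrix $\nabla g^\top\nabla g+\operatorname{diag}(y)^2$ is inverted analytically in [1], and the step takes $O(N)$ products. This cost cannot be kept for many state constraints, even if they are linear and the step is inexact.

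*Corollary 8:* Let $N,n_x,n_u,\kappa,\varepsilon$ be as in Theorem 7, and let $1\le m\le n_x$. Consider (18) with $m$ linear terminal constraints, $\alpha=1$, all slacks equal to one, and $\nabla g^\top\nabla g+I\preceq\kappa I$. Every $(T,W)$-algorithm that computes $d_{\mathrm u}$ with relative root-mean-square error at most $\varepsilon$ on all such instances satisfies
$$W\ge c\,Nm\qquad\text{or}\qquad T\ge c\,N\sqrt\kappa\log(1/\varepsilon).\qquad\square$$

*Proof:* Take an instance (17) with state dimension $m$, and pad the state with unused coordinates. Set
$$J_0(\mathbf u):=\tfrac12\|\mathbf u-\bar{\mathbf u}\|^2,\qquad g(\mathbf u):=Hx_N(\mathbf u)-e-\tfrac12\mathbf 1.$$
At $(\mathbf u,y)=(0,\mathbf 1)$, the constraint in (18) reads $d_{\mathrm y}=e-Hx_N(d_{\mathrm u})$. Therefore $d_{\mathrm u}$ is the minimizer of (17). The required spectral bound follows from $\nabla^2J=I+\nabla g\nabla g^\top\preceq\kappa I$. Theorem 7 now applies. ■

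## IV. Computational complexity

Two standard methods attain the alternatives in (16) on $\mathcal P_\kappa$.

*Forming the Jacobians:* At each stage, $n_x$ adjoint products give all rows of $[F_k\ \ G_k]$. These can be requested in one round, after which (15) is solved exactly.

*Sequential sweeps:* One gradient of $J$ takes $N$ forward and $N$ adjoint products, by the recursion in [1, Sec. III-B]. Started at zero, the Chebyshev iteration has relative error at most $2e^{-2k/\sqrt\kappa}$ after $k$ gradients. Thus $k_\varepsilon:=\lceil\frac12\sqrt\kappa\log(2/\varepsilon)\rceil$ gradients suffice.

**TABLE I. Products and rounds on $\mathcal P_\kappa$, under the hypotheses of Theorem 7**

| Method | Products | Rounds |
|---|---|---|
| Forming the Jacobians | $Nn_x$ | $1$ |
| Chebyshev iteration with sweeps | $2Nk_\varepsilon$ | $2Nk_\varepsilon$ |
| Any $\varepsilon$-accurate method with a small budget | $<cNn_x$ | $\ge cN\sqrt\kappa\log(1/\varepsilon)$ |

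*Corollary 9:* Under the hypotheses of Theorem 7, suppose that each round may contain at most $B\ge1$ products. The least worst-case number of rounds of an $\varepsilon$-accurate algorithm for $\mathcal P_\kappa$ is
$$\Theta\Big(\min\Big\{\Big\lceil\frac{Nn_x}{B}\Big\rceil,\ N\sqrt\kappa\log(1/\varepsilon)\Big\}\Big).\qquad\square$$

*Proof:* The two methods above give the upper bound. The lower bound follows from (16) with $W=BT$, and from $T\ge1$. ■

For $B=1$, the optimal number of products is $\Theta(N\min\{n_x,\sqrt\kappa\log(1/\varepsilon)\})$. Additional processors gain at most a constant factor until $B$ exceeds $n_x/(\sqrt\kappa\log(1/\varepsilon))$.

Suppose also that $\sqrt\kappa\log(1/\varepsilon)\ge n_x$, and that each product is charged the dense cost $n_x^2+n_xn_u$. Then every algorithm in this model has worst-case cost $\Omega(N(n_x^3+n_x^2n_u))$. This is the interior-point cost with which the first-order iteration is compared in [1].

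## V. Conclusion

For time-varying linear-quadratic MPC in the range of Theorem 7, the better of two elementary strategies is optimal up to a constant: forming the Jacobians, or running accelerated sweeps one stage at a time. The same obstruction already appears in one constraint linearization step with many terminal constraints.

The bounds concern worst-case instances, mean-square accuracy and access through Jacobian-vector products. They do not cover methods that exploit known structure in the Jacobians. The constant $c$ from the proof is very small, so the results describe growth rates and do not predict running times for small plants.

## References

[1] G. Torrisi, S. Grammatico, D. Frick, T. Robbiani, R. S. Smith, and M. Morari, "Low-complexity first-order constraint linearization methods for efficient nonlinear MPC," *Proc. IEEE Conference on Decision and Control*, pp. 4376–4381, 2017.

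[2] C. V. Rao, S. J. Wright, and J. B. Rawlings, "Application of interior-point methods to model predictive control," *J. Optim. Theory Appl.*, vol. 99, pp. 723–757, 1998.

[3] I. Nielsen and D. Axehill, "A parallel Riccati factorization algorithm with applications to model predictive control," arXiv:1407.6898, 2014.

[4] S. Särkkä and Á. F. García-Fernández, "Temporal parallelisation of dynamic programming and linear quadratic control," arXiv:2104.03186, 2021.

[5] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

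[9] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[10] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, "A new angle on matrix-vector complexity," arXiv:2611.31955, 2026.

[11] W. Wu et al., "Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension," arXiv:2610.22208, 2026.

[12] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," *Proc. NeurIPS*, 2023.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

[14] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, pp. 211–219, 1993.

[15] P. A. Mello, P. Pereyra, and T. H. Seligman, "Information theory and statistical nuclear reactions. I," *Ann. Phys.*, vol. 161, pp. 254–275, 1985.

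[16] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[17] P. Diaconis and S. N. Evans, "Linear functionals of eigenvalues of random matrices," *Trans. Amer. Math. Soc.*, vol. 353, pp. 2615–2633, 2001.

[18] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, Chs. 2 and 6. American Mathematical Society, 2005.
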